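# Pure Exploration in Multinomial Logit Bandit without Trusting the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for pure exploration in the multinomial logit bandit discard almost all assortments without offering them, so their answers depend on the logit assumption. We remove this assumption from the correctness guarantee. Our algorithm errs with probability at most $\delta$ under *every* random utility model. On a logit instance with $N$ items it finds the exact best assortment with $N^{O(\alpha)}\Delta^{-2}$ pulls, up to logarithmic factors. Here $\Delta$ is the reward gap and $\alpha$ is a margin exponent, which is constant when few items are nearly tied. We prove a matching lower bound of $N^{\Omega(\alpha)}$, instance by instance, when demand is spread over many items. The main tool is a rigidity theorem: a random utility model that agrees with a logit model on $N^{O(\log(1/\epsilon))}$ explicit assortments is $\epsilon$-close to it on all assortments.

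## 1 Introduction

In the *multinomial logit bandit* (MNL-bandit) there are $N\ge2$ items. Item $i$ has a known reward $r_i\in(0,1]$ and an unknown preference $v_i\in(0,1]$. We scale the rewards so that $\max_i r_i=1$. Item $0$ represents no purchase and has $r_0=0$ and $v_0=1$. An *assortment* is a set $S\subseteq[N]$ of size at most $K$. Write $S^+=S\cup\{0\}$, $v(S)=\sum_{i\in S}v_i$ and $W(S)=1+v(S)$. A *pull* offers $S$ to a new customer, who chooses $i\in S^+$ with probability
$$p_i(S)=v_i/W(S).$$
In *pure exploration* we want to find the assortment with the largest expected reward using few pulls.

Karpov and Zhang [11] gave instance-sensitive algorithms for this problem. Their basic algorithm offers only singletons, and it obtains every other choice probability from the logit formula. If customers substitute between items in some other way, the algorithm can be wrong with high probability, and nothing in its data will show this. The other known algorithms for the problem also rely on the formula.

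We ask how many pulls are needed if the logit model may be used to save pulls but not to justify the answer. For correctness we assume only that customers are rational. A *random utility model* (RUM) is an arbitrary distribution $\mu$ over rankings of $\{0,\dots,N\}$. Each customer draws a ranking and chooses its first element in $S^+$. We write $q_i(S)$ for the choice probabilities and $R(S)=\sum_i r_iq_i(S)$ for the expected reward. The logit model is the RUM that ranks the items by independent exponential arrival times with rates $v_i$.

**Definition 1 (safe algorithm).** Let $0<\delta\le1/4$. An algorithm is *$\delta$-safe* if, under every RUM, it returns a suboptimal assortment with probability at most $\delta$.

A RUM has exponentially many degrees of freedom, and a safe algorithm must exclude exponentially many assortments. Even so, polynomially many pulls often suffice.

**Instance Complexity.** When bounding the number of pulls we assume that the best assortment $S^*$ is unique. Let $\theta=R(S^*)<1$ and $\Delta=\min_{S\ne S^*}(\theta-R(S))$. Let $\rho(S,T)$ be the probability that the same customer would choose differently from $S$ and from $T$. In the logit model,
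$$\rho(S,T)=v(S\triangle T)/W(S\cup T).$$

**Definition 2 (margin exponent).** Let $g(S)=(\theta-R(S))/(1-\theta)$. The *margin exponent* $\alpha$ is the least $a\ge1$ such that
$$g(S)\ge\big(\rho(S,S^*)/2\big)^a\quad\text{for every assortment }S.$$

Thus $\alpha$ is small when nearly optimal assortments change the choices of few customers. We always have $\alpha\le\max\{1,\log_2(1/\Delta)\}$, and $\alpha$ can be far smaller. The following examples are checked in Appendix A.

**Example 1.** Let $K=N$, $v_i=1/N$ and $r_i=i/N$. Then $\Delta=O(N^{-2})$, but $\alpha\le7$ whenever the optimum is unique.

**Example 2.** Let $K=N=2n$ and $v_i=1/n$. Items $1,\dots,n$ have reward $1$ and the others have reward $1/2-\gamma$, where $0<\gamma<1/12$. Then $S^*=[n]$ and $\alpha=\Theta(\log(1/\gamma))$. This is essentially the hard instance of [11], with its marginal item split into $n$ items.

**Definition 3 (diffuse instance).** For $b\ge1$, a logit instance is *$b$-diffuse* if
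$$N^{-b}\le v_i\le N^{-1/b}\,W(S^*)\ \text{ for all }i\in[N],\qquad (1-\theta)W(S^*)\le b\,\theta .$$

The first condition says that no item is negligible or dominant. The second holds, for example, when $\theta$ and the no-purchase probability $p_0(S^*)$ are bounded below. Both examples are $O(1)$-diffuse.

**Our Results.**

1. We give a $\delta$-safe algorithm that uses $N^{O(\alpha)}\Delta^{-2}\ln(\ln(4/\Delta)/\delta)$ pulls on every logit instance, for every capacity $K$ (Theorem 6). Its running time is polynomial in this bound. When $\Delta\ge1/\mathrm{poly}(N)$, the bound is polynomial for bounded $\alpha$ and is at worst quasi-polynomial.

2. On *each* $O(1)$-diffuse instance, every safe algorithm needs $N^{\Omega(\alpha)}\ln(1/\delta)$ pulls, for $\alpha$ between a constant and a small power of $N$ (Theorem 12). These instances have $\Delta\ge N^{-O(\alpha)}$, so their safe pull complexity is
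$$N^{\Theta(\alpha)}\ln(1/\delta).$$

3. A second safe algorithm does not need the logit model to hold exactly. It keeps the exponent $O(\alpha)$ whenever the distribution of rankings is within a constant factor of a mixture of constantly many logit models (Theorem 11).

4. Rationality is needed. If we assume only that adding an item never makes another option more likely, then Example 2 requires $2^{\Omega(N)}$ pulls (Theorem 13).

Example 2 separates the three assumptions. It takes $\tilde O(\gamma^{-2})$ pulls if the logit model is trusted, $N^{\Theta(\log(1/\gamma))}$ pulls if only rationality is trusted, and exponentially many pulls under the weakest assumption.

The upper bounds come from a rigidity property of the logit model (Theorem 7). It also gives a test of the logit assumption against all RUMs, uniformly over all assortments, that runs in polynomial time at any fixed accuracy (Corollary 10).

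### 1.1 Related Work

Pure exploration in MNL-bandit was studied by Karpov and Zhang [11] and Yang [20], and with item features by Lee and Oh [14]. Chierichetti et al. [2] learn a logit model on all assortments with $O(N\log N)$ queries at constant accuracy. All these guarantees assume the model. Theorem 12 shows that safety has a real cost. With $\gamma=1/N$, Example 2 has polynomial complexity in the sense of [11, 20], while its safe complexity is $N^{\Theta(\log N)}$.

We know of two earlier routes to safety. One treats every assortment as a separate arm. The other learns the whole RUM. Chierichetti et al. [1] show that assortments of size $\Theta(\sqrt N)$ are necessary and sufficient for this, which leads to $N^{O(\sqrt N)}$ queries at constant accuracy. That paper is the closest to ours. Like it, we build on approximate inclusion–exclusion [15, 10].

Farias, Jagabathula and Shah [3] and Sturt [19] study worst-case revenue over the RUMs consistent with given data. We design data for which these worst-case bounds identify the optimum. Tests of the logit assumption have a long history [7]. Seshadri and Ugander [18] prove an exponential lower bound for testing it against unrestricted choice models, with passively collected data.

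Several ideas have precedents elsewhere. Indyk [8] showed that $O(\log(1/\epsilon))$-wise independence implies approximate min-wise independence. Theorem 7 is similar in spirit, but its hypothesis concerns observed choices only. Feldman and Kothari [4] approximate disjunctions with degree $O(\log(1/\epsilon))$ after conditioning on the Hamming weight, and our background assortments play a similar role. One-sided polynomials built from squares are classical in Bonferroni inequalities and sieve theory [6, 5]. Definition 2 is modeled on the margin condition of Mammen and Tsybakov [16]. The lower bound combines a hidden parity with the change-of-measure argument of [12].

## 2 Preliminaries

For a logit instance, let $\eta_i=(r_i-\theta)v_i$ be the *advantage* of item $i$, as in [11], and let $\eta(S)=\sum_{i\in S}\eta_i$. A direct calculation gives $\eta(S^*)=\theta$ and
$$G(S):=\eta(S^*)-\eta(S)=W(S)\,(\theta-R(S)).\tag{1}$$
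So $S^*$ maximizes $\eta(S)$. Hence there is a threshold $\lambda\ge0$, equal to $0$ if $|S^*|<K$, such that $\eta_i\ge\lambda$ on $S^*$ and $\eta_i\le\lambda$ elsewhere. Item-level gaps around $\lambda$ control $\alpha$.

**Observation 1.** Let $0<\gamma\le1$.

(a) If $|\eta_i-\lambda|\ge\gamma v_i$ for all $i$, then $\alpha\le1+\log_2(1/\gamma)$.

(b) Suppose that for each $x\in(0,1]$, the items with $|\eta_i-\lambda|\le x(1-\theta)v_i$ have total preference at most $\sqrt x\,W(S^*)/\gamma$. Then $\alpha\le3+2\log_2(1/\gamma)$.

The next observation holds in any RUM. It shows that multiplicative lower bounds on choice probabilities are enough to exclude an assortment.

**Observation 2.** If $S\ne S^*$ and $\epsilon\le\min\{g(S),1\}/4$, then
$$\sum_{i\in S^+}(1-r_i)(1-\epsilon)q_i(S)\ge1-\theta+\Delta/2 .$$

*Proof.* The left side equals $(1-\epsilon)(1-\theta)(1+g(S))$, which is at least $(1-\theta)(1+g(S)/2)$. ∎

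In the logit model, the partial derivatives of $p_i(S)$, $R(S)$ and $\rho(S,T)$ in the preferences have absolute value at most $1$. This leads to the following stability property.

**Lemma 3.** Let $\mathbf v,\mathbf w\in(0,1]^N$ satisfy $\|\mathbf v-\mathbf w\|_\infty\le\Delta_{\mathbf v}/(4K^2)$, with $\Delta_{\mathbf v}>0$. Then the two instances have the same best assortment, $\Delta_{\mathbf w}\ge\Delta_{\mathbf v}/2$, and $\alpha_{\mathbf w}\le4\alpha_{\mathbf v}$.

**Lemma 4.** Given $\mathbf v$, we can compute in time $\mathrm{poly}(N,\log(1/\min_iv_i))$ a best assortment and a number $\underline\Delta\in[\Delta/2,\Delta]$. If $\Delta>0$, we can also compute $\bar\alpha\in[\alpha,4\alpha]$.

For an integer $m\ge1$ we set, throughout the paper,
$$h=6m,\qquad k=300m,\qquad M=(6K)^{2k}.$$

**Lemma 5.** There is a polynomial $P$ of degree less than $k$ such that $P(0)=1$, $P(1)=\dots=P(m)=0$, $P(x)\le0$ for all integers $x\ge1$, and
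$$\sum_{x\ge1}|P(x)|(4/5)^x\le10^{-4m}.$$

Observation 1 and Lemmas 3–5 are proved in Appendix A.

Finally, $\mathrm{Estimate}(\mathcal F,\epsilon,\delta')$ pulls every assortment in a family $\mathcal F$ exactly $\lceil\epsilon^{-2}\ln(2(K+1)|\mathcal F|/\delta')\rceil$ times and returns the empirical frequencies $\hat q$. We say that it *succeeds* if all of them are within $\epsilon$ of the truth. By Hoeffding's inequality, this happens with probability at least $1-\delta'$.

## 3 The Basic Algorithm

The algorithm fits a logit model from singletons, as in [11], and then audits the fit.

Let $\mathrm{Ball}(B,t)$ be the family of assortments $T$ with $|T\triangle B|\le t$. Given $\mathbf v$, sort the items by decreasing preference. An *interval* is a possibly empty set of consecutive items in this order. For an assortment $S_0$, the *audit family* is
$$\mathcal T_m(\mathbf v,S_0)=\mathrm{Ball}(S_0,3k)\ \cup\bigcup_{\text{intervals }I}\mathrm{Ball}(I,11k).$$
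It has $N^{O(m)}$ members, all of size at most $K$.

**Algorithm 1.** For $\tau=1,2,\dots$, set $\epsilon=2^{-\tau}$ and $\delta_\tau=\delta/(4\tau^2)$, and do the following.

1. Call $\mathrm{Estimate}(\text{all singletons},\epsilon/4,\delta_\tau)$. Let $\hat v_i$ be $1/\hat q_0(\{i\})-1$, clipped to $[\epsilon,1]$.
2. Apply Lemma 4 to $\hat{\mathbf v}$ to obtain $\hat S$, $\underline\Delta$ and $\bar\alpha$. If $\underline\Delta=0$, go to the next round. Otherwise set $m=\lceil\bar\alpha\rceil+2$.
3. If $\epsilon>\underline\Delta/(20K^2M)$, go to the next round.
4. Call $\mathrm{Estimate}(\mathcal T_m(\hat{\mathbf v},\hat S),\epsilon,\delta_\tau)$. If every frequency is within $2K\epsilon$ of its logit value under $\hat{\mathbf v}$, return $\hat S$.

**Theorem 6.** Algorithm 1 is $\delta$-safe. On a logit instance, with probability at least $1-\delta$, it returns $S^*$ after at most
$$\Gamma=N^{O(\alpha)}\Delta^{-2}\ln\big(\ln(4/\Delta)/\delta\big)$$
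pulls and in time $\mathrm{poly}(N)\cdot\Gamma$.

The rest of this section proves Theorem 6.

**Correctness.** The main step is to show that passing the audit constrains every assortment, including those that were never offered.

**Theorem 7 (rigidity).** Let $p$ and $\rho$ belong to the logit model $\mathbf v$, and let $S_0$ be an assortment. Suppose that a RUM satisfies $|q_i(T)-p_i(T)|\le\xi$ for all $T\in\mathcal T_m(\mathbf v,S_0)$ and $i\in T^+$. Then for every assortment $S$ and every $i\in S^+$,
$$q_i(S)\ \ge\ \Big(1-\big(\rho(S,S_0)/2\big)^m\Big)\,p_i(S)-M\xi .$$
In particular, $q(S)$ and $p(S)$ are at total variation distance at most $2^{-m}+(K+1)M\xi$.

Here is the idea. Item $i$ is chosen from $S$ when the number of competitors preceding it is zero. Applying $P$ to this number gives a lower bound on $q_i(S)$ that can be measured on small assortments. That bound is poor, because $|P|$ is huge for customers who rank $i$ low. We filter those customers out by keeping a *background* assortment $B$ on display.

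Fix assortments $B$ and $S$. Let $A=S\setminus B$ and $C=(S\cap B)^+$. Let $D$ be $B\setminus S$ with its $k$ smallest indices removed, so that $D=\emptyset$ if $|B\setminus S|\le k$. The removal frees shelf space.

In a given ranking, call $i\in S^+$ *early* if no element of $C$ and fewer than $h$ elements of $D$ precede it. Let $X_i$ be the number of elements of $A$ that precede $i$. Define
$$\ell_i(B,S)=\mathbb E\big[\mathbf 1\{i\text{ is early}\}\,P(X_i)\big].$$
An early item is chosen from $S$ exactly when $X_i=0$. So in every RUM,
$$q_i(S)-\ell_i(B,S)=\Pr[i\text{ is chosen from }S\text{ and is not early}]+\sum_{x\ge1}|P(x)|\Pr[i\text{ is early},\,X_i=x].\tag{2}$$
In particular $\ell_i(B,S)\le q_i(S)$, with equality if $B=S$.

**Lemma 8.** $\ell_i(B,S)$ is a linear combination of the probabilities $q_i(T)$ with $T\in\mathrm{Ball}(B,3k)$. The coefficients do not depend on the RUM, and their absolute values sum to at most $M$.

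*Proof.* Let $z_j$ indicate that $j$ does not precede $i$, so $z_i=1$. Write $P(x)=\sum_{j<k}c_j\binom xj$. The $c_j$ are the finite differences of $P$ at $0$. Since $|P(x)|\le(5/4)^x$ for integers $x\ge0$, we have $|c_j|\le(9/4)^j$. Now
$$\mathbf 1\{i\text{ is early}\}=\prod_{j\in C}z_j\sum_{\substack{Y\subseteq D\\|Y|<h}}\ \prod_{j\in Y}(1-z_j)\prod_{j\in D\setminus Y}z_j,\qquad P(X_i)=\sum_{\substack{Z\subseteq A\\|Z|<k}}c_{|Z|}\prod_{j\in Z}(1-z_j).$$
Multiply the two expressions and expand. The absolute values of the coefficients sum to at most $(1+2K)^h(1+\frac92K)^k\le M$. Each monomial is the indicator that $i$ is chosen from a set
$$T=\big(C\cup(D\setminus Y')\cup Z'\cup\{i\}\big)\setminus\{0\},\qquad |Y'|<h,\quad Z'\subseteq A,\quad |Z'|<k.$$
Thus $|T\triangle B|\le 2k+h\le3k$. If $|B\setminus S|\ge k$, then $|T|\le(|B|-k)+k\le K$. Otherwise $T\subseteq S$. In both cases $T$ is an assortment. ∎

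We next show that the lower bound is nearly exact in the logit model. Say that $B$ *matches* $S$ if $\frac23W(S)\le W(B)\le2W(S)$ and $v_j\le W(B)/(8k)$ for all $j\in B\setminus S$.

**Lemma 9.** In a logit model with arbitrary positive preferences, the following hold for all $i\in S^+$.

(a) If $B$ matches $S$, then $\ell_i(B,S)\ge(1-4^{-m})\,p_i(S)$.

(b) If $\rho=\rho(B,S)\le1/2$, then $\ell_i(B,S)\ge(1-(\rho/4)^m)\,p_i(S)$.

*Proof.* Read the ranking of $A\cup C\cup D$ from the top. Stop after reading an element of $C$ or the $h$-th element of $D$. An element of $S^+$ is early exactly when it is read. Given the past, each step picks an unread element with probability proportional to its preference.

In both cases, before every step the unread part of $C\cup D$ has total preference at least $W(S)/2$. In (a), at most $k+h\le2k$ elements of $B\setminus S$ have been removed or read, which leaves at least $\frac34W(B)\ge W(S)/2$. In (b), $v(C)=(1-\rho)W(S\cup B)\ge W(S)/2$.

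So each step reads $i$ with probability at most $2p_i(S)$. Let $X$ be the total number of elements of $A$ that are read. At most $h$ steps begin with exactly $x$ elements of $A$ read, and there are no such steps unless $X\ge x$. Hence
$$\Pr[i\text{ is early},\,X_i=x]\le2h\,p_i(S)\Pr[X\ge x].$$
Let $\mathcal E$ be the event that the first $h$ elements read all lie in $D$. Item $i$ is chosen without being early exactly when $\mathcal E$ holds and $i$ comes first in $S^+$. This has probability $\Pr[\mathcal E]\,p_i(S)$. By (2),
$$1-\frac{\ell_i(B,S)}{p_i(S)}\le\Pr[\mathcal E]+2h\sum_{x>m}|P(x)|\Pr[X\ge x].\tag{3}$$

**Case (a).** Since $v(D)\le2W(S)$, we have $\Pr[\mathcal E]\le(2/3)^h$. Each step reads an element of $A$ with probability at most $2/3$, and these steps form at most $h$ runs. Given the past, the length $t$ of a run satisfies $\mathbb E(5/4)^t\le\frac{1/3}{1-5/6}=2$. Therefore $\Pr[X\ge x]\le2^h(4/5)^x$. By Lemma 5, the right side of (3) is at most
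$$(2/3)^{6m}+12m\cdot64^m10^{-4m}\le4^{-m}.$$

**Case (b).** Each step avoids $C$ with probability at most $\rho$. So $\Pr[\mathcal E]\le\rho^h$ and $\Pr[X\ge x]\le\rho^x$. The right side of (3) is at most
$$\rho^{6m}+12m(5\rho/4)^m10^{-4m}\le(\rho/4)^m.\qquad∎$$

*Proof of Theorem 7.* Let $\rho=\rho(S,S_0)$. We find a background $B$ such that $\mathrm{Ball}(B,3k)\subseteq\mathcal T_m(\mathbf v,S_0)$ and, in the logit model, $\ell_i(B,S)\ge(1-(\rho/2)^m)p_i(S)$. This suffices. By Lemma 8, the value of $\ell_i(B,S)$ in the given RUM differs by at most $M\xi$, and by (2) that value is at most $q_i(S)$.

If $\rho\le1/2$, take $B=S_0$ and use Lemma 9(b). If $|S|\le8k$, take $B=S$, which is within distance $8k$ of the empty interval.

Otherwise let $H$ consist of the first $8k$ items of $S$ in the sorted order, and let $j$ be the next item of $S$. Let $I$ be the shortest interval starting at $j$ with $v(I)\ge v(S\setminus H)$. Because the preferences are sorted, $|I|\le|S\setminus H|$ and $v(I)\le v(S\setminus H)+v_j\le2v(S\setminus H)$. Each item of $I$ has preference at most $v(H)/(8k)$. So $B=H\cup I$ is an assortment that matches $S$, and $|B\triangle I|=8k$. Now apply Lemma 9(a), noting that $4^{-m}\le(\rho/2)^m$. ∎

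We can now prove that Algorithm 1 is safe. With probability at least $1-\delta$ all calls to Estimate succeed, and we condition on this event. Suppose that the algorithm returns $\hat S$. Hats denote quantities of the logit model $\hat{\mathbf v}$.

The true RUM satisfies the hypothesis of Theorem 7 for $\hat{\mathbf v}$, with $S_0=\hat S$ and $\xi=3K\epsilon$. Let $S\ne\hat S$. Since $m\ge\hat\alpha+2$, we have $(\hat\rho(S,\hat S)/2)^m\le\min\{\hat g(S),1\}/4$. Theorem 7 and Observation 2, the latter applied to $\hat{\mathbf v}$, give
$$1-R(S)=\sum_{i\in S^+}(1-r_i)q_i(S)\ge1-\hat\theta+\hat\Delta/2-(K+1)M\xi .$$
The assortment $\hat S$ was audited, so $R(\hat S)\ge\hat\theta-K\xi$. By Step 3,
$$R(\hat S)-R(S)\ge\hat\Delta/2-9K^2M\epsilon>0 .$$
Thus $\hat S$ is the best assortment of the true RUM.

**Pull Complexity.** Suppose now that the truth is the logit model $\mathbf v$. The map $x\mapsto\min\{1,1/x-1\}$ is $4$-Lipschitz, so $\|\hat{\mathbf v}-\mathbf v\|_\infty\le\epsilon$ in every round. The frequencies in Step 4 are then within $\epsilon+K\epsilon$ of their values under $\hat{\mathbf v}$. Hence the first audit passes.

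If $\epsilon\le\Delta/(4K^2)$, Lemmas 3 and 4 give $\underline\Delta\ge\Delta/4$ and $m\le16\alpha+3$. So the audit takes place at some $\epsilon\ge\Delta N^{-O(\alpha)}$.

It remains to bound the size of the audit. When it takes place, $\epsilon\le\hat\Delta/(20K^2)$. Lemma 3 with the two vectors exchanged gives $\Delta\ge\hat\Delta/2$. Thus $\epsilon\le\Delta/(4K^2)$, and again $m\le16\alpha+3$. The audit family therefore has $N^{O(\alpha)}$ members. Summing over the $O(\alpha\log N+\log(1/\Delta))$ rounds gives $\Gamma$.

**Running Time.** Step 2 takes time $\mathrm{poly}(N,\tau)$, since $\hat v_i\ge2^{-\tau}$. The other steps take time $\mathrm{poly}(N)$ per pull. The algorithm never computes the numbers $\ell_i(B,S)$. This completes the proof of Theorem 6.

**Corollary 10 (testing the logit model).** For $\epsilon\in(0,1)$ there is a test using $N^{O(\log(2/\epsilon))}\ln(1/\delta)$ pulls and time such that the following hold with probability at least $1-\delta$.

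- If the truth is a logit model with $\mathbf v\in(0,1]^N$, the test accepts.
- If the truth is any RUM and the test accepts, it outputs a logit model that is within total variation distance $\epsilon$ of the truth on every assortment.

*Proof.* Let $m=\lceil\log_2(2/\epsilon)\rceil$. Run Steps 1 and 4 once, with precision $\epsilon/(12K^2M)$ and $\hat S=\emptyset$, and apply Theorem 7. ∎

## 4 The Improved Algorithm

Algorithm 1 may fail every audit if the logit model is only roughly right. Our second algorithm fits no model. It works directly with
$$U(B,S)=1-\sum_{i\in S^+}(1-r_i)\,\ell_i(B,S).$$
By (2), every RUM satisfies $U(B,S)\ge R(S)$ and $U(S,S)=R(S)$.

**Algorithm 2.** Run one copy of the following procedure for each pair of integers $m,\tau\ge1$. In stage $s=1,2,\dots$, let copy $(m,\tau)$ advance until it has made $\lfloor2^s/(m\tau)^2\rfloor$ pulls. Output the first answer returned by any copy.

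1. Set $\epsilon=2^{-\tau}$, start with an empty pool $\mathcal B$, and let $B=\emptyset$.
2. Add $B$ to $\mathcal B$. Call Estimate on $\mathrm{Ball}(B,3k)$ with precision $\epsilon/((K+1)M)$ and failure probability $\delta/(5(m\tau|\mathcal B|)^2)$. Use Lemma 8 to form estimates $\hat U(B,S)$ for all $S$.
3. Let $\hat U(S)=\min_{B'\in\mathcal B}\hat U(B',S)$. If some $B'\in\mathcal B$ has $\hat U(B')>\hat U(S)+2\epsilon$ for all $S\ne B'$, return $B'$.
4. Let $B$ maximize $\hat U$ outside $\mathcal B$, and go to Step 2. If no assortment is left, this copy halts.

**Theorem 11.** Algorithm 2 is $\delta$-safe. On every RUM with a unique optimum, it returns $S^*$ with probability at least $1-\delta$. Suppose moreover that $\nu/\kappa\le\mu\le\kappa\nu$ as distributions over rankings, where $\nu$ is a uniform mixture of $L$ logit models. Then, with probability at least $1-\delta$, it uses at most
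$$N^{O(L\alpha\log(2\kappa L))}\,\Delta^{-2}\ln^4(4/\Delta)\,\ln(1/\delta)$$
pulls, where $\alpha$ and $\Delta$ are those of $\mu$.

Unequal mixture weights can be absorbed into $\kappa$. The algorithm knows none of these parameters. Its search over assortments may take exponential time.

*Proof.* With probability at least $1-\delta$ all calls to Estimate succeed. Then $|\hat U(B,S)-U(B,S)|\le\epsilon$ throughout. So $\hat U(S)\ge R(S)-\epsilon$ for all $S$, and $\hat U(S)\le R(S)+\epsilon$ for $S\in\mathcal B$. Any returned assortment is therefore optimal. A copy with $\epsilon<\Delta/8$ returns, at the latest, when its pool contains every assortment.

For the pull bound, let $a=\alpha\log_2(2\kappa L)$. Consider the copy with $m=\lceil3a\rceil$ and $\Delta/16\le\epsilon<\Delta/8$. Say that $B$ *refutes* $S$ if $U(B,S)\le\theta-\Delta/2$. If a pool member refutes $S$, then $\hat U(S)<\hat U(S^*)-2\epsilon$.

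Step 4 never selects an assortment refuted by the pool. If $S^*\notin\mathcal B$, it would prefer $S^*$. If $S^*\in\mathcal B$, Step 3 would already have returned, since every other pool member refutes itself.

We now divide the assortments other than $S^*$ into few types, so that assortments of the same type refute each other. Let $d(S,T)$ be the maximum of $\rho(S,T)$ over the $L$ components. It satisfies the triangle inequality, and $d/(\kappa L)\le\rho_\mu\le\kappa d$. Rewards differ only when choices differ, so $\rho_\mu(S,S^*)\ge\Delta$. Hence, for $S\ne S^*$,
$$\min\{g(S),1\}\ge(d(S,S^*)/2)^a,\qquad d(S,S^*)\ge\Delta/\kappa .$$

The right side of (2) is the expectation of a nonnegative function of the ranking. So if $\ell_i(B,S)$ has relative error at most $\epsilon'$ in every component, it has relative error at most $\kappa^2\epsilon'$ under $\mu$. Since $4\kappa^2\le4^a$, Observation 2 shows that $B$ refutes $S$ whenever
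$$\epsilon'\le4^{-a}\,(d(S,S^*)/2)^a.\tag{4}$$

*Near types.* If $2^{-j-1}<d(S,S^*)\le2^{-j}$ with $j\ge2$, the type of $S$ is $j$. Two assortments of type $j$ are at distance at most $2^{1-j}\le1/2$. Lemma 9(b) gives $\epsilon'=2^{-(j+1)m}\le2^{-(j+4)a}$, which implies (4). There are at most $\log_2(\kappa/\Delta)$ near types.

*Far types.* If $d(S,S^*)>1/4$, the type records two things for each component: the $8k$ items of $S$ with the largest preferences (all of $S$ if it is smaller), and $\lfloor\log_{3/2}W(S)\rfloor$. The first determines $W(S)$ up to a factor $K$, so there are $N^{O(mL)}$ far types. Assortments of the same type match each other in every component. Lemma 9(a) gives $\epsilon'=4^{-m}\le32^{-a}$, which implies (4).

The pool thus has at most $N^{O(mL)}+\log_2(\kappa/\Delta)$ members. Each costs $N^{O(m)}\Delta^{-2}\ln(m\tau|\mathcal B|/\delta)$ pulls. Running the other copies multiplies the total by $O((m\tau)^2)$. ∎

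## 5 Lower Bound

The exponent $\alpha$ is necessary on individual instances, even for an algorithm that is told $\mathbf v$ and only has to confirm the answer.

**Theorem 12.** For every $b\ge1$ there is $c>0$ with the following property. Consider any $b$-diffuse instance with $1/c\le\alpha\le N^c$. If a $\delta$-safe algorithm returns $S^*$ on this instance within $\Gamma$ pulls with probability at least $1-\delta$, then
$$\Gamma\ge N^{c\alpha}\ln\frac1{2.4\delta}.$$

For $\alpha<1/c$, Theorem 6 is already polynomial. The case $\alpha>N^c$ arises only when $\Delta<2^{-N^c}$.

*Proof.* Stop the algorithm after $\Gamma$ pulls, and let $n_T$ be the expected number of pulls of $T$ on the instance. Suppose that $S^*$ is suboptimal in a RUM $q$. The chain rule and data processing for relative entropy give, as in [12],
$$\sum_Tn_T\,\mathrm{KL}\big(p(T)\,\|\,q(T)\big)\ge\mathrm{KL}\big(\mathrm{Ber}(1-\delta)\,\|\,\mathrm{Ber}(\delta)\big)\ge\ln\frac1{2.4\delta}.\tag{5}$$

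Since $\alpha>1$, some $S\ne S^*$ has $g=(\rho/2)^\alpha$, where $g=g(S)$ and $\rho=\rho(S,S^*)$. Put
$$W^*=W(S^*),\qquad\beta=N^{-1/b},\qquad x=\frac{\rho}{4b},\qquad t=\Big\lfloor\frac{\alpha}{\log_2(25b)}\Big\rfloor-1 .$$
Then $g\le(\rho/(25b))^{t+1}$. For small enough $c$, we also have $t\ge\alpha/(2\log_2(25b))$ and $16bt\beta\le N^{-1/(2b)}$.

Split $S\triangle S^*$ into *moves*: pair items of $S\setminus S^*$ with items of $S^*\setminus S$ as far as possible, and leave the rest as single items. Applying any set of moves to $S^*$ gives an assortment. By (1), $G$ is additive over the applied moves, and each move contributes a positive *loss*. Each move has total preference at most $2\beta W^*$.

**Case 1: $x\ge4t\beta$.** We hide a slightly better assortment among many nearly optimal ones.

*Choosing the moves.* By (1), $G(S)/v(S\triangle S^*)\le(1-\theta)g/\rho$. Take moves in increasing order of loss per unit of preference until their union $H$ has $v(H)\ge xW^*$. This is possible because $v(S\triangle S^*)\ge\rho W^*$. Then $v(H)\le2xW^*$, and the total loss of these moves is at most $2xW^*(1-\theta)g/\rho\le\theta g/2$.

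Let $C=S^*\setminus H$. We have $W(C)\ge W^*/2$ and $G(C)\le(1-\theta)v(H)\le\theta/2$. By (1), $R(C)\ge\theta/2$.

Give the chosen moves independent uniform signs $\sigma$. Let $S_\sigma$ be obtained from $S^*$ by applying the moves with sign $+1$. In the logit model,
$$R(S^*)-R(S_\sigma)\le\theta g/W^*.\tag{6}$$

*The alternative model.* For $j\in H$, let $\chi_j=1$ if $j\notin S_\sigma$ and $\chi_j=-1$ otherwise. In a ranking, let $u$ be the first element of $C^+$, and let $Z$ be the set of items of $H$ that precede $u$. Let $\mathcal E$ be the event that $Z$ consists of $t$ items from $t$ different moves. Define a RUM $q^\sigma$ by its density with respect to the logit ranking:
$$1+\tfrac12\,\mathbf 1_{\mathcal E}\,\psi(u)\prod_{j\in Z}\chi_j,\qquad \psi(u)=p_0(C)-\mathbf 1\{u=0\}.$$
In the logit model, the identity of $u$ is independent of its arrival time and the arrival times outside $C^+$, taken jointly. Also $\mathbb E\psi(u)=0$ and $|\psi|\le1$. So this is a probability density with values in $[1/2,3/2]$.

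*The optimum changes.* Let $C\subseteq T\subseteq C\cup H$. If $Z$ meets $T$, the choice from $T$ does not depend on the identity of $u$. Otherwise the choice is $u$. Since $\mathbb E[\psi(u)r_u]=p_0(C)R(C)$, the reward of $T$ changes by
$$\tfrac12\,p_0(C)R(C)\,F_\sigma(T),\qquad F_\sigma(T)=\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathbf 1\{Z\cap T=\emptyset\}\prod_{j\in Z}\chi_j\Big].$$
Over random signs, $F_\sigma(S_\sigma)$ has mean $2^{-t}\Pr[\mathcal E]$ and $F_\sigma(S^*)$ has mean $0$. Their difference is at most $2\Pr[\mathcal E]$. So with probability at least $2^{-t-2}$, the difference is at least $2^{-t-1}\Pr[\mathcal E]$. Call such a $\sigma$ *good*.

To bound $\Pr[\mathcal E]$, read the ranking of $H\cup C^+$, whose total preference is at most $3W^*/2$. In each of the first $t$ steps, the untouched moves have preference at least $xW^*-2t\beta W^*\ge xW^*/2$. The next step reads an element of $C^+$ with probability at least $1/3$. Hence $\Pr[\mathcal E]\ge\frac13(x/3)^t$.

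For good $\sigma$, the perturbation therefore favors $S_\sigma$ over $S^*$ by at least
$$\frac{\theta}{4W^*}\cdot2^{-t-1}\cdot\frac13\Big(\frac x3\Big)^t=\frac{\theta}{24W^*}\Big(\frac{\rho}{24b}\Big)^t>\frac{\theta g}{W^*}.$$
By (6), $S^*$ is suboptimal in $q^\sigma$.

*The change is hard to see.* Fix any assortment $T$. For a set $\mathcal J$ of $t$ moves, let $\pi_{\mathcal J}$ be the probability that $\mathcal E$ holds with exactly these moves. Then $\pi_{\mathcal J}\le t!\,(4\beta)^t$ and $\sum_{\mathcal J}\pi_{\mathcal J}\le1$. We can write
$$q^\sigma_i(T)-p_i(T)=\tfrac12\sum_{\mathcal J}a_{\mathcal J,i}\prod_{J\in\mathcal J}\sigma_J,\qquad\sum_i|a_{\mathcal J,i}|\le\pi_{\mathcal J},$$
where the $a_{\mathcal J,i}$ do not depend on $\sigma$. The products of signs are orthonormal. By Cauchy–Schwarz,
$$\mathbb E_\sigma\|q^\sigma(T)-p(T)\|_1\le\tfrac12\Big((N+1)\sum_{\mathcal J}\pi_{\mathcal J}^2\Big)^{1/2}\le\sqrt N\,(4t\beta)^{t/2}.$$
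Since $|q_i^\sigma-p_i|\le q_i^\sigma$, we have $\mathrm{KL}(p\|q^\sigma)\le\sum_i(p_i-q_i^\sigma)^2/q_i^\sigma\le\|q^\sigma-p\|_1$. Inequality (5) holds for every good $\sigma$, and $n_T$ does not depend on $\sigma$. Averaging gives
$$\Gamma\ge\frac{(16t\beta)^{-t/2}}{4\sqrt N}\ln\frac1{2.4\delta}\ge\frac{N^{t/(4b)}}{4\sqrt N}\ln\frac1{2.4\delta}.$$
This proves the theorem in Case 1 when $c$ is small enough.

**Case 2: $x<4t\beta$.** Now $\rho\le N^{-1/(2b)}$, so $g\le N^{-\alpha/(2b)}$. Apply a single move to $S^*$ to obtain $T$. Then $G(T)\le G(S)\le\zeta\theta$, where $\zeta=2bNg$. For small enough $c$ we have $\zeta\le N^{-b-1}/8$.

Some ranking earns at least $\theta/(2N)$ more from $T$ than from $S^*$:

- If the move adds an item $j$, then $\eta_j\ge-\zeta\theta$, so $r_j\ge\theta/2$. Take a ranking that begins $j,0$.
- If the move only deletes an item $j$, then $r_j-\theta\le\zeta\theta/v_j\le\theta/(2N)$. Since $\eta(S^*)=\theta$, some $i\in S^*$ has $r_i-\theta\ge\theta/N$. Take a ranking that begins $j,i$.

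Mix this ranking into the logit model with weight $4N\zeta\le1/2$. In the mixture, $T$ is better than $S^*$, and each relative entropy in (5) is at most $-\ln(1-4N\zeta)\le8N\zeta$. Thus $\Gamma\ge(16bN^2g)^{-1}\ln\frac1{2.4\delta}$, which suffices for small $c$. ∎

Call a choice model *regular* if $q_i(T)\le q_i(S)$ whenever $S\subseteq T$ and $i\in S^+$. Every RUM is regular. Our upper bounds do not extend to this larger class.

**Theorem 13.** Suppose that an algorithm errs with probability at most $1/4$ under every regular choice model. If it returns $S^*$ on Example 2 within $\Gamma$ pulls with probability at least $3/4$, then $\Gamma\ge\frac12e^{N/16}-1$.

The proof is in Appendix B.

## 6 Concluding Remarks

Our bounds determine the exponent only up to a constant factor, and the constant in our upper bound is large. The results classify instances, but they do not yet give a practical audit.

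The upper bound holds on all logit instances, while the matching lower bound needs a diffuse one. For other instances the right exponent may be smaller than $\alpha$. For example, it is always $O(K)$.

Finally, we do not know whether the guarantee of Algorithm 2 can be achieved in time polynomial in the number of pulls.

## Appendix A: More Preliminaries

**Proof of Observation 1.** Write $\rho=\rho(S,S^*)$. We have
$$G(S)=\sum_{i\in S\triangle S^*}|\eta_i-\lambda|+\lambda(|S^*|-|S|),$$
and the last term is nonnegative. By (1), $g(S)\ge G(S)/((1-\theta)W(S\cup S^*))$.

In (a) this gives $g(S)\ge\gamma\rho$. In (b) take $x=(\gamma\rho/2)^2$. The exceptional items have total preference at most $\rho W(S^*)/2\le v(S\triangle S^*)/2$. Hence $g(S)\ge x\rho/2=\gamma^2(\rho/2)^3$. Both claims follow from $\gamma\ge(\rho/2)^{\log_2(1/\gamma)}$. ∎

**The examples.** In Example 1 we have $\lambda=0$. Each $r_i-\theta$ is a nonzero multiple of $1/(N(N+|S^*|))\ge1/(2N^2)$. So if any item has $|r_i-\theta|\le x\le1$, all such items together have preference at most $2x+1/N\le4\sqrt x$. Observation 1(b) with $\gamma=1/4$ gives $\alpha\le7$. Adding or deleting the item whose reward is nearest to $\theta$ shows that $\Delta\le N^{-2}$.

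In Example 2, Observation 1(a) gives $\alpha\le1+\log_2(1/\gamma)$. The assortment $[N]$ has $\rho=1/3$ and $g=2\gamma/3$, so $\alpha\ge\log_6(1/\gamma)$. If the logit model is trusted, (1) shows that $[n]$ or $[N]$ is optimal whatever the preferences are. Comparing these two takes $\tilde O(\gamma^{-2})$ pulls.

**Proof of Lemma 3.** Every expected reward changes by at most $\Delta_{\mathbf v}/(4K)$. So the optimum is unchanged, and every gap keeps at least half its size. Since $1-\theta_{\mathbf v}\ge p_0(S^*)\ge1/(K+1)$, we have $1-\theta_{\mathbf w}\le2(1-\theta_{\mathbf v})$. Hence $g_{\mathbf w}\ge g_{\mathbf v}/4$.

For $S\ne S^*$ we have $\rho_{\mathbf v}(S,S^*)\ge\Delta_{\mathbf v}$, and this quantity changes by at most $\Delta_{\mathbf v}/(2K)$. So $\rho_{\mathbf w}\le2\rho_{\mathbf v}$. Therefore
$$g_{\mathbf w}(S)\ge\tfrac14(\rho_{\mathbf w}/4)^{\alpha_{\mathbf v}}\ge(\rho_{\mathbf w}/2)^{2\alpha_{\mathbf v}+2},$$
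and $2\alpha_{\mathbf v}+2\le4\alpha_{\mathbf v}$. ∎

**Proof of Lemma 4.** A best assortment $S^*$ can be found in polynomial time [17]. We then use knapsack rounding [9]. Let $V(S)=v(S\triangle S^*)$. The quantities $|S|$, $W(S)$, $V(S)$ and $G(S)$ are additive over the $N$ decisions to include or exclude an item, and the increments of $W$ and $V$ are nonnegative.

For each pair of powers of two $x,y\in[\min_iv_i,\,4N]$, round the increments of $W$ and $V$ up to multiples of $x/(4N)$ and $y/(4N)$ respectively. By dynamic programming, find an assortment of least $G$ for each size, each rounded $W\le2x$ and each rounded $V\le2y$. List all assortments found, except $S^*$.

Given $S\ne S^*$, choose $x,y$ with $W(S)\in(x/2,x]$ and $V(S)\in(y/2,y]$. The list contains an $S'$ with $G(S')\le G(S)$ whose $W$ and $V$ are between $1/2$ and $3/2$ times those of $S$. By (1), $g(S')\le2g(S)$. Since $\rho(S,S^*)=2V(S)/(W(S)+W(S^*)+V(S))$, we also have $\rho(S',S^*)\ge\rho(S,S^*)/4$.

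Let $\underline\Delta$ be half the least gap on the list. If it is positive, let $\alpha'\le\alpha$ be the margin exponent computed over the list only. Every $S$ then satisfies $g(S)\ge\frac12(\rho/8)^{\alpha'}\ge(\rho/2)^{4\alpha'}$, where $\rho=\rho(S,S^*)$. So we may take $\bar\alpha=4\alpha'$. ∎

**Proof of Lemma 5.** Let $a=9/10$. The Meixner polynomials $\mathsf M_j(x)=M_j(x;1,a)$ have degree $j$ and satisfy [13, §9.10]
$$\mathsf M_j(0)=1,\qquad\sum_{x\ge0}a^x\,\mathsf M_j(x)\mathsf M_{j'}(x)=\mathbf 1\{j=j'\}\,\frac{a^{-j}}{1-a}.$$
Let $n=149m$ and $Q=\sum_{j=0}^na^j\mathsf M_j\big/\sum_{j=0}^na^j$. Then $Q(0)=1$ and
$$\sum_{x\ge1}a^xQ(x)^2=\frac1{1-a^{n+1}}-1\le9a^n.$$
Define $P(x)=Q(x)^2\prod_{j=1}^{2m-1}(1-x/j)$. It has degree $300m-1$ and $P(0)=1$. For integers $x\ge1$ it equals $-\binom{x-1}{2m-1}Q(x)^2$, which is nonpositive and vanishes for $x\le m$. Since $\binom{x-1}{2m-1}\le8^{2m}(9/8)^x$,
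$$\sum_{x\ge1}|P(x)|(4/5)^x\le9\cdot64^m\,(0.9)^{149m}\le10^{-4m}.\qquad∎$$

## Appendix B: Proof of Theorem 13

Let $A$ be a uniformly random subset of $\{n+1,\dots,2n\}$, and let $S_A=[n]\cup A$. Define
$$f(S)=\max\{0,\ 1/4-|S\triangle S_A|/n\}.$$
Obtain $q(S)$ from $p(S)$ by moving probability $f(S)/(9n)$ from item $0$ to each item of $S\cap[n]$. This is a distribution, because $p_0(S)\ge1/3$ and the total mass moved is at most $1/36$.

Adding an item to $S$ lowers $p_0$ by at least $1/(9n)$, and lowers $p_i$ by at least $1/(9n^2)$ for each $i\in S$. It changes $f$ by at most $1/n$. So the mass added to an item rises by at most $1/(9n^2)$, and the mass taken from item $0$ falls by at most $1/(9n)$. Hence $q$ is regular.

Under $q$, the reward of $S_A$ is at least $1/2-\gamma/3+1/36>1/2$. If $f(S^*)=0$, then $S^*$ still has reward $1/2$ and is suboptimal.

For any fixed $S$, Hoeffding's inequality gives $\Pr_A[f(S)>0]\le e^{-n/8}$. Consider a run on the logit instance that returns $S^*$ within $\Gamma$ pulls. Except with probability $(\Gamma+1)e^{-n/8}$ over $A$, the function $f$ vanishes on $S^*$ and on all the pulled assortments. In that case the run is equally likely under $q$, where its answer is wrong. Averaging over $A$ gives
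$$\tfrac14\ge\tfrac34-(\Gamma+1)e^{-n/8},$$
and the theorem follows from $n=N/2$. ∎
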